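# Short and Narrow Bilinear Reductions of Random Separable and Planar Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Jaumard determined the least number of additional variables, and the least number of complicating variables, with which duplication turns a quadratic program into a bilinear one. We ask whether these numbers remain optimal for typical coefficients when all exact reductions, including changes of variables, are allowed. Let the number $m$ of quadratic constraints be fixed, and let the quadratic terms have independent standard normal coefficients. If the co-occurrence graph is planar, or excludes a fixed minor, then with high probability (i) $o(n)$ additional variables suffice and (ii) the least number of complicating variables is the fractional transversal number of the graph plus $o(n)$. For separable programs with $m\ge3$, where duplication needs $n$ variables of each kind, the two minima are $\Theta(n^{1-1/m})$ and $n/2+\Theta(n^{1-1/m})$. Conclusions (i) and (ii) fail for separable programs when $m/\log n\to\infty$, and for some graphs of bounded degree when $m\ge 2$.

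**Key words.** Quadratic program, bilinear program, reduction, isotropic subspace, fractional transversal.

## 1. Introduction

We consider *quadratic programs* of the form

$$
\text{Problem }(Q)\quad\begin{cases}\min f_0(x)\\ \text{subject to:}\\ f_k(x)\le0\qquad k=1,2,\dots,m\\ x\in X,\end{cases}
$$

where $X\subseteq\mathbb R^n$ is a polyhedron with nonempty interior and each $f_k$ is the sum of a quadratic form $q_k$ and an affine function. The *co-occurrence graph* $G$ has vertices $1,\dots,n$, and an edge $\{i,j\}$ whenever $x_ix_j$ occurs in some $q_k$. Squares give loops. We call $(Q)$ *separable* if $G$ consists of $n$ loops.

Decomposition methods (Geoffrion [11], Floudas, Aggarwal and Ciric [10]) can be applied to $(Q)$ once it is rewritten as a *bilinear program*

$$
\text{Problem }(B)\quad\begin{cases}\min g_0(u,v)\\ \text{subject to:}\\ g_k(u,v)\le0\qquad k=1,2,\dots,m\\ (u,v)\in\Omega\subseteq\mathbb R^p\times\mathbb R^{p'}.\end{cases}
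$$

Here the $g_k$ are bilinear, i.e., affine in $u$ for fixed $v$ and affine in $v$ for fixed $u$, and $\Omega$ is given by finitely many bilinear constraints. We call $(B)$ a *reduction* of $(Q)$ if there is an affine map $\pi$ such that, for all $t\in\mathbb R^{m+1}$,

$$
\pi\{(u,v)\in\Omega: g_k(u,v)\le t_k,\ 0\le k\le m\}=\{x\in X: f_k(x)\le t_k,\ 0\le k\le m\}.
$$

The reduction has $p+p'-n$ *additional* variables and $\min(p,p')$ *complicating* variables. Let $a(Q)$ and $c(Q)$ be the least values of these two numbers. Reductions attaining them are *short* and *narrow* respectively.

Hansen and Jaumard [13] introduced both criteria and settled them for reductions by duplication of variables. The minima are then $n-\alpha_2(G)$ and $n-\alpha(G)$, where $\alpha_2(G)$ is the largest order of an induced bipartite subgraph and $\alpha(G)$ is the stability number. Brimberg, Hansen and Mladenović [6] obtain further savings when linear equality constraints are present. It is remarked in [13] that other reductions might do better for special values of the coefficients. We ask what happens for *typical* values. By the *random program on $G$* we mean one in which the coefficients of $x_ix_j$ in $q_k$, for all edges $\{i,j\}$ and all $k=0,\dots,m$, are independent and standard normal. The affine parts and $X$ are arbitrary.

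The answer depends on the subspaces on which all the $q_k$ vanish. For two complex forms, such subspaces of dimension about $n/2$ are classical; see Wang [20]. For $m+1$ generic dense forms, a parameter count bounds the dimension by $2n/(m+3)$ (Debarre and Manivel [8]). The Hermitian analogue arises in quantum error correction (Knill, Laflamme and Viola [15], Li and Poon [16]). There, diagonal forms are handled with vectors of disjoint supports, a method which cannot give dimension above $n/(m+2)$ for generic coefficients. Bei *et al.* [3] show that the space of *all* alternating forms supported on a graph gives back its stability number. These results suggest that any gain over duplication fades as $m$ grows. We show that for separable and planar random programs the leading term does not depend on the fixed value of $m$ at all.

Short reductions are studied in Section 2 and narrow ones in Section 3. For fixed $m$, the following hold for random programs with high probability, i.e., with probability tending to 1 as $n\to\infty$. The symbol $\tau^*(G)$ denotes the value of the linear relaxation of the minimum transversal problem, whose integer value is $n-\alpha(G)$.

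| Co-occurrence graph | Variables counted | Duplication [13] | All reductions |
|---|---|---|---|
| $n$ loops, $m\ge3$ | additional | $n$ | $\Theta(n^{1-1/m})$ |
| $n$ loops, $m\ge3$ | complicating | $n$ | $n/2+\Theta(n^{1-1/m})$ |
| excluding a fixed minor | additional | $n-\alpha_2(G)$ | $o(n)$ |
| excluding a fixed minor | complicating | $n-\alpha(G)$ | $\tau^*(G)+o(n)$ |

Section 4 shows that the restrictions on $m$ and on $G$ cannot simply be dropped.

Our results concern existence, and we give no efficient algorithm. The constants depend on $m$ and may be large. The reductions replace the original variables by linear forms, so they need not preserve sparsity. Finally, the upper bounds cannot hold with probability one: if $q_0$ is definite, Proposition 1 below gives $a(Q)=c(Q)=n$.

## 2. Short Reductions

We write $q(x,y)$ for the symmetric bilinear form of a quadratic form $q$. A subspace is *isotropic* for a family of forms if all of them vanish on it. We first express both criteria in these terms.

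**PROPOSITION 1.** *Problem $(Q)$ has a reduction with at most $p$ variables $u$ and at most $p'$ variables $v$ if and only if there are isotropic subspaces $W,W'$ of $\mathbb R^n$ with $W\cap W'=0$, $\operatorname{codim}W\le p$ and $\operatorname{codim}W'\le p'$. Hence*

$$
a(Q)=n-\max\dim(W\oplus W'),\qquad c(Q)=n-\max\dim W .
$$

*Proof.* Given $W$ and $W'$, choose a complement $Y$ of their sum and write $x=w+w'+y$. Let $u=(w',y)$ and $v=(w,y')$, with the constraints $y'=y$ and $x\in X$. Then

$$
q_k(x)=2q_k(w',w)+2q_k(y,w)+2q_k(w',y')+q_k(y,y')
$$

is bilinear, and $u,v$ have the required sizes.

Conversely, consider a reduction. We have $g_k\ge f_k\circ\pi$ on $\Omega$, and above each $x\in X$ there is a point $(u(x),v(x))\in\Omega$ at which equality holds for all $k$. Choose this point semialgebraically in $x$ (see [4]). On some open ball the choice is smooth, the set of active constraints of $\Omega$ is constant, and $du$ and $dv$ have constant ranks. At a point $x$ of the ball, let $W=\ker du$ and $W'=\ker dv$. Their codimensions are at most $p$ and $p'$. Differentiating $\pi(u(x),v(x))=x$ gives $W\cap W'=0$.

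Each vector of $W$ is the velocity of a curve $x(s)$, with $x(0)=x$, along which $u$ keeps a constant value $u_0$. For $u=u_0$ the active constraints, taken as equalities, define an affine space $A$ of vectors $v$. The quadratic function $h(v)=g_k(u_0,v)-f_k(\pi(u_0,v))$ on $A$ has a local minimum, of value 0, at each $v(x(s))$. It is therefore convex and vanishes on the segment from $v(x(0))$ to $v(x(s))$. This gives $q_k(x(s)-x(0))=0$. Dividing by $s^2$ and letting $s\to0$ shows that $W$ is isotropic. The same argument applies to $W'$. ∎

Some further notions are needed. A *system* $V$ is a tuple of forms $q_0,\dots,q_d$ on a real or complex space, also denoted by $V$, with $q_0$ nondegenerate. Its *defect* is

$$
\delta(V)=\dim V-2\max\{\dim W: W\text{ isotropic}\}\ \ge 0 .
$$

**LEMMA 1.** *Over either field:*

*(a) $\delta(V\oplus V')\le\delta(V)+\delta(V')$;*

*(b) $\delta(V)\le\delta(V\oplus V')+\delta(V')$;*

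*(c) a system which is a limit of systems of defect at most $\Delta$ has defect at most $\Delta$.*

*Proof.* Part (a) is clear, and (c) follows from compactness of the Grassmannian. Part (b) is an approximate form of Witt cancellation. Take largest isotropic subspaces $W\subseteq V\oplus V'$ and $W'\subseteq V'$. The pairing of $W$ with $W'$ by $q_0$ has rank at most $\dim W'-\dim(W\cap W')$. Moreover, $V\oplus W'$ has codimension $\delta(V')$ in the $q_0$-orthogonal of $W'$. Hence

$$
\dim\bigl(W\cap(V\oplus W')\bigr)\ge\dim W-\dim W'+\dim(W\cap W')-\delta(V').
$$

The projection of this intersection to $V$ has kernel $W\cap W'$. Its image is isotropic, because $W$ and $W'$ are. The image has dimension at least

$$
\dim W-\dim W'-\delta(V')=\tfrac12\bigl(\dim V-\delta(V\oplus V')-\delta(V')\bigr).\qquad∎
$$

In Lemmas 2 to 6, $d\ge2$ is fixed and $C$ denotes constants depending only on $d$. A diagonal system is viewed as a set of points in $d$-space, one for each variable. We first treat complex points, by passing a curve of low degree through them. The use of residues on a curve is familiar from self-dual Goppa codes (Stichtenoth [19]).

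**LEMMA 2.** *Every complex system of $d+1$ diagonal forms in $n$ variables has defect at most $Cn^{1-1/d}$.*

*Proof.* After scaling the variables, $q_0=\sum_iw_i^2$ and $q_l=\sum_ip_{il}w_i^2$ for $1\le l\le d$, with points $p_i\in\mathbb C^d$. Let $N+1=\lceil(d!\,n)^{1/d}\rceil$, so that $\binom{N+d}{d}\ge n$. By Lemma 1(c) we may assume that arbitrary values at the $p_i$ can be interpolated in degree $N$. The points then satisfy equations

$$
z_l^{N+1}=r_l(z_1,\dots,z_d),\qquad \deg r_l\le N,\quad l=1,\dots,d-1 .
$$

The homogenized equations have a single solution on the hyperplane at infinity $z_0=0$. They therefore define a projective curve, and by Bézout's theorem the degrees of its irreducible components sum to at most $(N+1)^{d-1}$. Assign each point to a component containing it. By Lemma 1(a), it suffices to show that $s$ points on a component of degree $e$ have defect at most $e+1$. Discarding one point if necessary, we assume that $s-e$ is even and prove the bound $e$.

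Consider the normalization of the component. Let $g$ be its genus, $K$ its canonical bundle and $H$ the hyperplane bundle, with sections $z_0,\dots,z_d$. Choose a preimage $P_i$ of each point and put $D=\sum P_i$. The bundle $KH^{-1}(D)$ has even degree $2g-2+s-e$. Since the Jacobian is a divisible group, there is a line bundle $L$ with $L^2\cong KH^{-1}(D)$.

For $\sigma\in H^0(L)$, the product $\sigma^2z_l$ is a differential with at most simple poles at the $P_i$ and no other poles. The residue of $\sigma^2z_0$ at $P_i$ is $w_i(\sigma)^2$, for a suitable coordinate $w_i$ on the fibre of $L$. That of $\sigma^2z_l$ is $p_{il}w_i(\sigma)^2$. By the residue theorem, the image $W$ of $\sigma\mapsto(w_i(\sigma))_i$ is isotropic.

The kernel of this map is $H^0(L(-D))$. Serre duality and multiplication by $z_0$ give $h^1(L)=h^0(LH(-D))\ge h^0(L(-D))$. By the Riemann–Roch theorem,

$$
\dim W\ge h^0(L)-h^1(L)=(s-e)/2.\qquad∎
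$$

Over the reals, signs matter. With a formal sum $Z=\sum_i\epsilon_i[p_i]$, where $\epsilon_i=\pm1$ and $p_i\in\mathbb R^d$, associate the real system

$$
q_0=\sum_i\epsilon_iw_i^2,\qquad q_l=\sum_i\epsilon_ip_{il}w_i^2\quad(1\le l\le d),
$$

and let $\|Z\|$ be its defect. The system of $[p]-[p]$ has defect 0. By Lemma 1, therefore, $\|Z\|$ is unchanged by cancelling such terms, and

$$
\|Z+Z'\|\le\|Z\|+\|Z'\|,\qquad\|-Z\|=\|Z\|,\qquad\|[p]\|=1 .
$$

Our aim is to write a random $Z$ as a sum of pieces of small total norm. The pieces come from the Euler–Jacobi formula, which was used in a similar way, for a single form, by Khovanskii [14].

**LEMMA 3.** *Let $F_1,\dots,F_\nu$ be real polynomials in $\nu\ge d$ variables, of degrees $e_1,\dots,e_\nu$, with Jacobian determinant $J$. Suppose that they have exactly $M=\prod e_j$ common complex zeros, all simple, and none at infinity. Then*

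$$
\Bigl\|\sum_{z\text{ a real zero}}\operatorname{sgn}J(z)\,[(z_1,\dots,z_d)]\Bigr\|\le\frac{2M}{\max e_j}+CM^{1-1/d}.
$$

*Proof.* Let $V$ be the real space, of dimension $M$, of complex functions $w$ on the zero set with $w(\bar z)=\overline{w(z)}$. Put $z_0=1$ and equip $V$ with the real forms

$$
q_l(w)=\sum_z z_l\,w(z)^2/J(z),\qquad 0\le l\le d .
$$

Let $s=\sum(e_j-1)$. The Euler–Jacobi formula ([12], Chapter 5) states that $\sum_z r(z)/J(z)=0$ for every polynomial $r$ of degree less than $s$. So the real polynomials of degree at most $t=\lfloor s/2\rfloor-1$ restrict to an isotropic subspace of $V$.

By the formula for the Hilbert function of a complete intersection, this subspace has dimension $h_0+\dots+h_t$, where

$$
\sum_ih_iT^i=\prod_j(1+T+\dots+T^{e_j-1}).
$$

We have $\sum h_i=M$, $h_i=h_{s-i}$ and $h_i\le M/\max e_j$. At most two indices lie strictly between $t$ and $s-t$, so $\delta(V)\le2M/\max e_j$.

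Now $V=V_1\oplus V_2$, where $V_1$ corresponds to the real zeros and $V_2$ to the others. After scaling the variables, $V_1$ is the system in the statement. The forms of $V_2$ are the real parts of complex diagonal forms, with one variable for each conjugate pair. A complex isotropic subspace for the latter is a real isotropic subspace of $V_2$, so $\delta(V_2)\le CM^{1-1/d}$ by Lemma 2. Lemma 1(b) completes the proof. ∎

For $\theta\in\mathbb R^d$, write $\langle\theta\rangle=[(\sin\theta_1,\dots,\sin\theta_d)]$. The next lemma shows that a checkerboard keeps a small norm when each of its points is moved, independently of the others, by a fixed fraction of the mesh.

**LEMMA 4.** *Let $N\ge1$ be an integer, $\omega\in\mathbb R^d$ and $\eta=1/(8d)$. Let $\Gamma$ be the grid $\omega+(\pi/N)\mathbb Z^d$ taken modulo $2\pi$, and put $\epsilon(\gamma)=\prod_l\cos N(\gamma_l-\omega_l)=\pm1$. If $|\theta_\gamma-\gamma|_\infty\le\eta/N$ for all $\gamma\in\Gamma$, then*

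$$
\Bigl\|\sum_{\gamma\in\Gamma}\epsilon(\gamma)\langle\theta_\gamma\rangle\Bigr\|\le CN^{d-1}.
$$

*Proof.* We construct equations whose real zeros are exactly the $\theta_\gamma$. Consider the normalized Fejér kernel

$$
\Phi(\theta)=\prod_{l=1}^d\left(\frac{\sin N\theta_l}{2N\sin(\theta_l/2)}\right)^2 .
$$

It is a nonnegative trigonometric polynomial of degree less than $2N$ in each variable, with $\Phi(0)=1$ and $\sum_\gamma\Phi(\theta-\gamma)=1$. By Bernstein's inequality, each partial derivative of a trigonometric polynomial of this degree is bounded by $2N$ times its maximum modulus. In particular $\Phi(\theta_\gamma-\gamma)\ge1-2d\eta=3/4$.

The matrix $(\Phi(\theta_\gamma-\gamma'))_{\gamma,\gamma'}$ is thus stochastic with diagonal entries at least $3/4$. It has an inverse of $\ell_\infty$ operator norm at most 2. Since $|\sin N(\theta_l-\omega_l)|\le\eta$ at every $\theta_\gamma$, some linear combination $r_l$ of the functions $\Phi(\theta-\gamma)$ agrees with $\sin N(\theta_l-\omega_l)$ at all these points and satisfies

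$$
|r_l|\le2\eta,\qquad|\partial r_l/\partial\theta_j|\le4\eta N .
$$

Let $F_l=\sin N(\theta_l-\omega_l)-r_l$ for $1\le l\le d$. Every real zero of $F$ lies in one of the boxes $|\theta-\gamma|_\infty\le\pi/(4N)$. On such a box, the Jacobian matrix of $F$ is the sum of a diagonal matrix and a perturbation. The diagonal entries have fixed signs and moduli at least $N/\sqrt2$, and the perturbation has absolute row sums at most $4d\eta N=N/2$. Matrices of this kind form a convex set of nonsingular matrices. Integrating along segments shows that $F$ is injective on the box. So $\theta_\gamma$ is its only zero there, and the Jacobian determinant has sign $\epsilon(\gamma)$.

Write each $F_l$ as a polynomial of degree at most $e=2dN$ in the variables $z_j=\sin\theta_j$ and $z_{d+j}=\cos\theta_j$, and append the $d$ equations $z_j^2+z_{d+j}^2=1$. The real zeros of this system in $2d$ variables correspond to the $\theta_\gamma$. They are simple, with Jacobian signs $\epsilon(\gamma)$ up to one common sign. The appended equations exclude real zeros at infinity.

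Perturb the system to a generic real one with $d$ equations of degree $e$ and $d$ of degree 2. By the implicit function theorem and compactness of real projective space, a sufficiently small perturbation moves each real zero slightly, keeps its sign, and creates no other real zero. Lemma 3, with $M=2^de^d$, gives the bound $CN^{d-1}$ for the perturbed zeros. We conclude by Lemma 1(c). ∎

Divide $[-\pi/2,\pi/2]^d$ into $2^{jd}$ congruent cubes, called the *cells of level $j$*.

**LEMMA 5.** *If two points $\theta_T,\theta'_T$ are chosen in each member $T$ of a set of cells of level $j$, then*

$$
\Bigl\|\sum_T\bigl(\langle\theta_T\rangle-\langle\theta'_T\rangle\bigr)\Bigr\|\le C2^{j(d-1)}.
$$

*Proof.* Let $K$ be the least power of 2 with $K\ge32d$. If $2^j<K$, the number of cells is bounded and there is nothing to prove. Otherwise put $N=2^j/K$, so that cells have side at most $\eta/N$. Split the cells into $(2K)^d$ classes according to their integer coordinates modulo $2K$. The lower corners of the cells of one class are distinct points, all of sign $+1$, of a grid as in Lemma 4.

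Apply that lemma twice, moving these corners first to the $\theta_T$ and then to the $\theta'_T$, and leaving the other grid points in place. Subtract the two sums, and add over the classes. ∎

**LEMMA 6.** *A real system of $d+1$ diagonal forms in $n\ge2$ variables, with independent standard normal coefficients, has expected defect at most $Cn^{1-1/d}$ if $d\ge3$, and at most $C\sqrt n\log n$ if $d=2$.*

*Proof.* By Lemma 1, adding or deleting a variable changes the defect by at most 1. At an expected cost of at most $\sqrt n$, we may therefore take the number of variables to be Poisson with mean $n$. Split the variables according to which of their $d+1$ coefficients is largest in modulus. By symmetry and Lemma 1(a), it is enough to treat those for which it is the coefficient in $q_0$.

After scaling, these variables give a sum $Z=\sum\epsilon_i[p_i]$. The $p_i$ form a Poisson process on $[-1,1]^d$ whose intensity is $n$ times the multivariate Cauchy density, and the signs are independent and uniform. Write $[p_i]=\langle\theta_i\rangle$ with $\theta_i\in[-\pi/2,\pi/2]^d$. The expected number of the $\theta_i$ in a cell of level $j$ is at most $\kappa\lambda_j$, where $\lambda_j=n2^{-jd}$ and $\kappa$ depends only on $d$. Let $j^*$ be the last level with $\lambda_{j^*}\ge1$.

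We pair points of opposite signs by a dyadic scheme of the kind used for optimal matchings (cf. Ajtai, Komlós and Tusnády [1]). For $j=j^*-1,\dots,0$ in turn, form in each cell of level $j$ as many new pairs as possible, up to a limit $L_j=\lceil\beta\sqrt{\lambda_j}\rceil$. The constant $\beta$ is chosen below. Let $U_T$ be the number of points of $T$ left unpaired once $T$ has been treated, and let $S_T$ be the sum of all signs in $T$. At level $j^*$, $U_T$ is the number of points in $T$. At a level $j<j^*$,

$$
U_T=\max\Bigl(|S_T|,\ \sum_{T'}U_{T'}-2L_j\Bigr),
$$

where $T'$ runs over the $2^d$ subcells of $T$.

Put $s_j=\lambda_j^{-1/2}\le1$ and $B=4\exp(2^{d+1}\kappa)$. We claim that $\mathbb E\,e^{s_jU_T}\le B$ for every cell $T$ of level $j\le j^*$. At level $j^*$ this holds because $U_T$ is Poisson with mean at most $2^d\kappa$. For $j<j^*$,

$$
\mathbb E\,e^{s_j|S_T|}\le2\exp\bigl(\kappa\lambda_j(\cosh s_j-1)\bigr)\le2e^\kappa\le B/2 .
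$$

The $U_{T'}$ are independent and $s_j\le s_{j+1}$, so induction gives

$$
\mathbb E\,e^{s_jU_T}\le B/2+e^{-2\beta}B^{2^d}.
$$

This is at most $B$ for a large enough $\beta$ depending only on $d$, which proves the claim. By Jensen's inequality at level 0, the expected number of points never paired is at most $\sqrt n\log B$.

The pairs formed at level $j$ split into $L_j$ families, each with at most one pair per cell. By Lemma 5,

$$
\mathbb E\|Z\|\le\sqrt n\log B+C\sum_{j<j^*}L_j2^{j(d-1)}\le C\sqrt n\Bigl(1+\sum_{j<j^*}2^{j(d/2-1)}\Bigr).
$$

Since $2^{j^*}\le n^{1/d}$, the lemma follows. ∎

Lower bounds will rest on the following *specialization principle*. If one complex tuple of forms supported on $G$ has no complex isotropic subspace of dimension $r$, then almost surely the random program on $G$ has no real one. Indeed, the tuples having a complex one form an algebraic set, because the Grassmannian is projective. The real points of a proper algebraic subset have measure zero.

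**THEOREM 1.** *Let $m\ge2$ be fixed and let $(Q)$ be the random separable program. Almost surely,*

$$
a(Q)\ge\frac{\lfloor n^{1/m}\rfloor^{m-1}}{2m}-1 .
$$

*With high probability, $a(Q)=O(n^{1-1/m})$ if $m\ge3$, and $a(Q)=O(\sqrt n\log n)$ if $m=2$.*

*Proof.* Let $\delta$ be the defect of $(q_0,\dots,q_m)$ and let $W$ be a largest isotropic subspace. Write $q_0=\sum b_ix_i^2$ and let $R=\operatorname{diag}(\operatorname{sgn}b_i)$. Then $RW$ is isotropic too. If $w$ and $Rw$ both lie in $W$, then $0=q_0(w,Rw)=\sum|b_i|w_i^2$. So $W\cap RW=0$, and Proposition 1 gives

$$
a(Q)=\delta. \tag{1}
$$

Changing the coefficients of one variable changes $\delta$ by at most 2, so $\delta$ has variance at most $2n$ by the Efron–Stein inequality. The upper bounds follow from Lemma 6, with $d=m$, and Chebyshev's inequality.

For the lower bound we adapt an averaging argument of Coulhon and Saloff-Coste [7]. Let $N=\lfloor n^{1/m}\rfloor$. Index $N^m$ complex variables by the $m$-tuples $\gamma$ of $N$th roots of unity, and take

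$$
q_0=\sum_\gamma w_\gamma^2,\qquad q_l=\sum_\gamma\gamma_lw_\gamma^2\quad(1\le l\le m).
$$

Let $W$ now be a largest isotropic subspace of this system, of dimension $r$. Put $\Delta=N^m-2r$ and let $P$ be the Hermitian projector onto $W$. Since $q_0$ vanishes on $W$, the spaces $W$ and $\overline W$ are orthogonal for the Hermitian product. Thus $P+\overline P$ is a projector, and $P_{\gamma\gamma}\le1/2$.

Let $A_l$ be the unitary matrix $\operatorname{diag}(\gamma_l)$. Both $W$ and $A_lW$ lie in the $q_0$-orthogonal of $W$, which has dimension $r+\Delta$. Hence $\dim(W\cap A_lW)\ge r-\Delta$. Iterating, for $A=A_1^{i_1}\cdots A_m^{i_m}$ we obtain

$$
\operatorname{tr}(PAPA^{-1})\ge\dim(W\cap AW)\ge r-(i_1+\dots+i_m)\Delta .
$$

Average over $0\le i_1,\dots,i_m<N$. By orthogonality of characters, the left side becomes $\sum_\gamma P_{\gamma\gamma}^2\le r/2$. So $r\le m(N-1)\Delta$, and $N^m=2r+\Delta\le2mN\Delta$.

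Complete this system to $n$ variables by adding pairs of variables with opposite nonzero coefficients, and at most one further variable. By Lemma 1(b) the defect remains at least $\Delta-1$. The specialization principle and (1) give the result. ∎

**EXAMPLE 1.** The mechanism can be seen on an unperturbed checkerboard. Take $n=N^2$ variables $x_{ij}$, with $0\le i,j<N$, and

$$
q_0=\sum(-1)^{i+j}x_{ij}^2,\qquad q_1=\sum(-1)^{i+j}\,i\,x_{ij}^2,\qquad q_2=\sum(-1)^{i+j}\,j\,x_{ij}^2 .
$$

Consider the vectors

$$
x_{ij}=\sqrt{\tbinom{N-1}{i}\tbinom{N-1}{j}}\;r(i,j),
$$

where $r$ is a polynomial of degree at most $N-2$. They form a subspace of dimension $N(N-1)/2$. It is isotropic, since differencing $N-1$ times in both $i$ and $j$ annihilates every polynomial of degree at most $2N-3$. Thus $N$ additional variables suffice, where duplication needs $N^2$.

We now allow products of distinct variables. Following Edwards and McDiarmid [9], call a class of graphs *fragmentable* if for each $\varepsilon>0$ there is a number $b$ with the following property: from any graph of the class, of order $n$, one can delete at most $\varepsilon n$ vertices so as to leave components of order at most $b$. Loops are permitted. Planar graphs form such a class (Lipton and Tarjan [17]). So do the graphs excluding any fixed minor, by the same argument and the separator theorem of Alon, Seymour and Thomas [2].

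**THEOREM 2.** *Fix $m\ge0$, $\varepsilon>0$ and a fragmentable class. Let $(Q)$ be the random program on a graph $G$ of order $n$ in the class. Then $a(Q)\le\varepsilon n$ with high probability.*

*More generally, for any given set $A$ of vertices, $\mathbb R^A$ contains with high probability two isotropic subspaces with zero intersection, each of dimension at least $(|A|-\varepsilon n)/2$. The convergence is uniform in $G$ and $A$.*

*Proof.* By Proposition 1 it suffices to prove the second statement. Delete at most $\varepsilon n/2$ vertices of $A$, so that the rest of $A$ induces components of bounded order. Set the deleted variables to zero, and group the components by isomorphism type. The number of types is bounded.

Consider one type $H$, with $s$ vertices, occurring $t$ times. For each vertex $i$ of $H$, collect its $t$ copies in a vector $x^i\in\mathbb R^t$. On these variables,

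$$
q_k=\sum_{\{i,j\}\in E(H)}q_{k,ij}(x^i,x^j),
$$

where the $q_{k,ij}$ are diagonal forms on $\mathbb R^t$ with independent standard normal coefficients. Their number is bounded; add independent ones if necessary to have at least four. Let $\delta_H$ be the defect of this family. By Lemma 6, $\mathbb E\,\delta_H=o(n)$, uniformly in $t\le n$.

As in the proof of (1), the family has isotropic subspaces $W_H,W_H'\subseteq\mathbb R^t$ of dimension $(t-\delta_H)/2$ with zero intersection. Requiring $x^i\in W_H$ for all $i$ defines a subspace of dimension $s(t-\delta_H)/2$ on which every $q_k$ vanishes. The same holds for $W_H'$.

No edge joins different components, so we may take direct sums over the types. By Markov's inequality, $\sum_Hs\,\delta_H\le\varepsilon n/2$ with high probability. ∎

## 3. Narrow Reductions

We turn to complicating variables. The *fractional transversal number* of $G$ is

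$$
\tau^*(G)=\min\Bigl\{\sum_iy_i:\ y\ge0,\ \ y_i+y_j\ge1\text{ for every edge }\{i,j\}\Bigr\},
$$

where a loop at $i$ imposes $2y_i\ge1$. Unlike $n-\alpha(G)$, it is the value of a linear program, and it never exceeds $n/2$.

**THEOREM 3.** *Let $(Q)$ be the random program on a graph $G$ of order $n$.*

*(a) Almost surely $c(Q)\ge\tau^*(G)$.*

*(b) If $m$ and $\varepsilon>0$ are fixed and $G$ belongs to a fixed fragmentable class, then $c(Q)\le\tau^*(G)+\varepsilon n$ with high probability, uniformly in $G$.*

*(c) If $(Q)$ is separable, then almost surely some reduction is both short and narrow, and $c(Q)=(n+a(Q))/2$. For fixed $m\ge3$ this is $n/2+\Theta(n^{1-1/m})$ with high probability.*

*Proof.* We use the standard bipartite double of $G$ (Nemhauser and Trotter [18]). It has two vertices $i',i''$ for each $i$, and edges $\{i',j''\}$ and $\{j',i''\}$ for each edge $\{i,j\}$. By König's theorem, it has a matching and a transversal both of size $2\tau^*(G)$. Averaging this transversal over $i'$ and $i''$ gives an optimal $y$ with values in $\{0,\frac12,1\}$.

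We begin with the upper bound (b). Let $V_0,V_{1/2},V_1$ be the level sets of $y$. No edge or loop lies within $V_0$, and no edge joins $V_0$ to $V_{1/2}$. By Theorem 2, with high probability $\mathbb R^{V_{1/2}}$ contains an isotropic subspace $W$ of dimension at least $(|V_{1/2}|-\varepsilon n)/2$. Then $\mathbb R^{V_0}\oplus W$ is isotropic, and its codimension is at most

$$
|V_1|+\tfrac12|V_{1/2}|+\varepsilon n=\tau^*(G)+\varepsilon n .
$$

Proposition 1 gives (b).

For the lower bound (a), read each edge $\{i',j''\}$ of the matching as an arc from $i$ to $j$. These $2\tau^*(G)$ arcs form vertex-disjoint paths and cycles of $G$. Replace each path and each even cycle by a maximum matching of it. We obtain disjoint edges and odd cycles, loops included, covering at least $2\tau^*(G)$ vertices. The form with coefficient 1 on all their edges is nondegenerate on the covered vertices.

Hence $q_0$ almost surely has rank at least $2\tau^*(G)$. A subspace on which a form vanishes has codimension at least half its rank, and (a) follows from Proposition 1.

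For (c), apply Proposition 1 to the pair $W,RW$ used to prove (1). Both subspaces have the largest possible dimension, namely $(n-a(Q))/2$. The estimate is that of Theorem 1. ∎

In the nonseparable case, the reductions given by Theorems 2 and 3(b) need not be the same.

**EXAMPLE 2.** Let $n$ be a multiple of 4, and let $x_ix_j$ occur exactly when $1\le|i-j|\le3$. The graph $G$ is planar. Its vertex set splits into $n/4$ cliques of order 4, and also into four stable sets of order $n/4$. So $\alpha(G)=n/4$, $\alpha_2(G)=n/2$ and $\tau^*(G)=n/2$.

Duplication needs $n/2$ additional variables and $3n/4$ complicating ones. For the random program with any fixed $m$, the true minima are, with high probability, $o(n)$ and $n/2+o(n)$.

## 4. Extensions

We finally examine what happens when $m$ grows or $G$ is not fragmentable. We use the following observation twice. If the form of a real symmetric matrix $S$ vanishes on a complex subspace with Hermitian projector $P$, then $\overline PSP=0$, and so

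$$
\operatorname{tr}(\overline PSPS)=0. \tag{2}
$$

### 4.1. MANY CONSTRAINTS

With enough constraints, the values found in [13] are optimal among all reductions.

**PROPOSITION 2.** *If $m\ge n-1$, the random program on any graph $G$ almost surely has $a(Q)=n-\alpha_2(G)$ and $c(Q)=n-\alpha(G)$.*

*Proof.* If the support of $x$ contains an edge or a loop, the equations $q_k(x)=0$ are $m+1$ independent linear conditions on the coefficients. Such vectors $x$, up to scale, depend on at most $n-1<m+1$ parameters. So almost surely every common zero of the $q_k$ has stable support.

An isotropic subspace then lies in the finite union of the spaces $\mathbb R^A$ with $A$ stable, hence in one of them. These spaces are themselves isotropic, and Proposition 1 applies. ∎

For separable programs, far fewer constraints make duplication asymptotically optimal.

**PROPOSITION 3.** *Let $n\ge2$ and $\lambda=2\sqrt{\ln n/(m+1)}$. The random separable program almost surely has $c(Q)\ge(1-\lambda)n$ and $a(Q)\ge(1-2\lambda)n$.*

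*Proof.* By Hoeffding's inequality and a union bound, there are signs $b_{ki}=\pm1$ with $|\sum_kb_{ki}b_{kj}|\le\lambda(m+1)$ for all $i\ne j$. Let $P$ project onto a complex isotropic subspace, of dimension $r$, of the forms $\sum_ib_{ki}x_i^2$. Averaging (2) over $k$ gives

$$
0\ge\sum_iP_{ii}^2-\lambda\sum_{i\ne j}|P_{ij}|^2\ge r^2/n-\lambda r .
$$

So $r\le\lambda n$. The specialization principle and Proposition 1 give both bounds. ∎

### 4.2. EXPANDING GRAPHS

Bounded degree cannot replace fragmentability in Theorems 2 and 3(b). The proof follows the pattern of Hoffman's eigenvalue bound for stable sets.

**PROPOSITION 4.** *Fix $m\ge2$, and let $G$ be the union of $m+1$ independent uniform perfect matchings on an even number $n$ of vertices. Then $\tau^*(G)=n/2$, but with high probability the random program on $G$ satisfies*

$$
c(Q)\ge(\rho-o(1))\,n,\qquad a(Q)\ge(2\rho-1-o(1))\,n,\qquad\text{where }\rho=\frac{m+1}{(\sqrt m+1)^2}>\frac12 .
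$$

*Proof.* As $G$ has a perfect matching, $\tau^*(G)=n/2$. Let $S_0,\dots,S_m$ be the permutation matrices of the matchings. They are symmetric and supported on $G$. The self-adjoint map

$$
\Psi(Y)=\frac1{m+1}\sum_kS_kYS_k
$$

fixes $I$ and the all-one matrix $J$. Let $\lambda$ be its norm on the matrices orthogonal to both. Bordenave and Collins ([5], Theorem 4) show that $\lambda$ tends in probability to the corresponding norm for the $(m+1)$-regular tree, which is $2\sqrt m/(m+1)$.

Take a complex isotropic subspace for the $S_k$ and intersect it with the hyperplane $\sum x_i=0$. This lowers its dimension by at most 1. Let $r$ be the dimension of the intersection and $P$ its projector. Then

$$
P=\frac r{n-1}\Bigl(I-\frac Jn\Bigr)+P_0,
$$

where $P_0$ is orthogonal to $I$ and $J$ and has squared Frobenius norm $r-r^2/(n-1)$. By (2),

$$
0=\operatorname{tr}\bigl(\overline P\,\Psi(P)\bigr)\ge\frac{r^2}{n-1}-\lambda\Bigl(r-\frac{r^2}{n-1}\Bigr).
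$$

Hence $r\le\lambda(n-1)/(1+\lambda)$. The specialization principle and Proposition 1 give $c(Q)\ge(n-1)/(1+\lambda)$ and $a(Q)\ge2c(Q)-n$. ∎

Three questions remain open. The bounds of Theorem 1 differ by a logarithmic factor when $m=2$. The rate of growth of $m$ at which a random separable program ceases to have a reduction with $n/2+o(n)$ complicating variables is unknown, although Proposition 3 shows that it is at most logarithmic. Lastly, we do not know whether reductions meeting the bounds of Theorem 1 can be computed efficiently.
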